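\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools}

\newtheorem{Theorem}{{\bf Theorem}}[section]
\newtheorem{Lemma}[Theorem]{{\bf Lemma}}
\numberwithin{equation}{section}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\gs}{\triangleright}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Conditioning in the Cholesky-Jacobi method]{On the number of cycles and the growth of the condition number in the Cholesky-Jacobi method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the Cholesky-Jacobi method for $Ax=\lambda Bx$, in exact arithmetic, depends on the condition number $\kappa(B)$ of the positive definite matrix $B$, scaled to have unit diagonal. For a fixed order $n\geq3$ and any generalized serial pivot strategy, the worst-case number of cycles needed to make $B$ almost diagonal is of exact order $\log\kappa(B)$. In the meantime the condition number can be raised to a power. For every $n\geq228$ we construct a column-wise ordering with permutations, and positive definite pairs with arbitrarily large $\kappa(B)$, such that some iterate satisfies $\kappa(B^{(k)})>\kappa(B)^{1+(n-227)/700}$. Hence, on the class of generalized serial strategies, no function of $n$ bounds the ratio $\kappa(B^{(k)})/\kappa(B)$, and the exponent in the determinant bound $\kappa(B^{(k)})\leq4\kappa(B)^{n-1}$ has the right order in $n$.
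\end{abstract}

\maketitle

\section{Introduction}

Let $A$ and $B$ be Hermitian matrices of order $n$, where $B$ is positive definite and has unit diagonal. The Cholesky-Jacobi (CJ) method~\cite{har-18,har-19} solves the problem $Ax=\lambda Bx$ by the congruences
\begin{equation}\label{process}
A^{(k+1)}=Z_k^*A^{(k)}Z_k,\quad B^{(k+1)}=Z_k^*B^{(k)}Z_k,\quad k\geq0,
\end{equation}
starting from $A^{(0)}=A$, $B^{(0)}=B$. The plane matrix $Z_k$ annihilates the pivot elements of both matrices and preserves the unit diagonal of the second one. We write
\[
S(X)=\|X-\diag(X)\|_F,\qquad \kappa(X)=\|X\|_2\|X^{-1}\|_2 .
\]

Hari and Begovi\'c Kova\v{c}~\cite{har+beg-21} proved that the CJ method converges globally under the generalized serial pivot strategies. For the standard Jacobi method they obtained more, namely a reduction of the off-norm by a factor that depends only on $n$, in a fixed number of cycles. Their proof for the CJ method gives no rate.

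The method is valued for its relative accuracy, which has been observed in numerical tests~\cite{har-18,har-19}. The usual way of proving such a property goes back to Demmel and Veseli\'c~\cite{dem+ves-92}. It treats one step at a time, so the final bound contains the scaled condition numbers of all iterates. Mateja\v{s} and Hari~\cite{mat+har-22} carried out the one-step analysis for the related Hari-Zimmermann method. To obtain a bound in terms of the data, one has to know that the iterates are not much worse conditioned than the initial matrices. For the standard Jacobi method this is a well-known question (see~\cite{drm-20}). Mascarenhas~\cite{mas-94} found examples where the scaled condition number grows by a factor proportional to $n$, and Detherage and Shah~\cite{det+sha-25} bounded the growth for randomly chosen pivots.

In this paper we keep $n$ fixed and ask what the CJ method does, in exact arithmetic, when $\kappa(B)$ is large. We first show that under any generalized serial strategy it reaches the tolerance $\eps$ within $C_n\log(\kappa(B)/\eps)$ cycles. The term $\log\kappa(B)$ is necessary for every $n\geq3$ and every cyclic strategy. The reason is that a CJ step can exchange two basis vectors, although its rotation angle lies in $[-\pi/4,\pi/4]$.

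Our main result concerns the conditioning during this long initial phase. The determinant of $B^{(k)}$ never decreases~\cite[Lemma~4.2]{har+beg-21}, and this gives
\begin{equation}\label{upper}
\kappa(B^{(k)})\leq4\kappa(B)^{n-1},\quad k\geq0.
\end{equation}
One might expect that the exponent can be lowered to one, at the price of a constant depending on $n$. It cannot. For every $n\geq228$ we find a column-wise ordering with permutations, and pairs with arbitrarily large $\kappa(B)$, such that
\[
\max_k\kappa(B^{(k)})>\kappa(B)^{1+(n-227)/700}.
\]
We know of no earlier example, for any Jacobi-type diagonalization method, of unbounded growth of the scaled condition number in a fixed dimension. The ordering is specially constructed, and we do not settle the question of growth for the row-cyclic strategy.

Section~\ref{sec:cj} describes the method and collects the known facts that we need. The bounds for the number of cycles are proved in Section~\ref{sec:cycles}, and the growth of the condition number in Section~\ref{sec:growth}.

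\section{Cholesky-Jacobi method}\label{sec:cj}

Let $(i,j)$, $i<j$, be the pivot pair of the $k$th step. We omit $k$ and denote the $2\times2$ pivot submatrices by a hat. As in~\cite[Section~4.1]{har+beg-21}, we have $Z=CJ$, where, with $\beta=\sqrt{1-|b_{ij}|^2}$,
\[
\hat C=\frac1\beta\begin{bmatrix}\beta&-b_{ij}\\0&1\end{bmatrix}\ \text{ if } a_{ii}\leq a_{jj},\qquad
\hat C=\frac1\beta\begin{bmatrix}1&0\\-\bar b_{ij}&\beta\end{bmatrix}\ \text{ if } a_{ii}>a_{jj}.
\]
The matrix $\hat J$ is the Jacobi rotation with angle $\phi\in[-\pi/4,\pi/4]$ that diagonalizes $\hat C^*\hat A\hat C$. If that matrix is already diagonal, then $\phi=0$. Real pairs remain real.

It helps to view the process as a change of basis. The matrix $B$ defines an inner product $\langle\cdot,\cdot\rangle$, and $A$ defines a Hermitian form $a(\cdot,\cdot)$. Then $B^{(k)}$ and $A^{(k)}$ are the matrices of these forms in the basis of unit vectors given by the columns of $Z_0\cdots Z_{k-1}$. Conversely, a basis of unit vectors in a Euclidean space and a symmetric form $a$ define a pair $(A,B)$. The following properties are immediate.
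\begin{itemize}
\item[\textbf{P1}] The factor $C$ keeps the pivot vector $z$ with the smaller value $a(z,z)$ and orthogonalizes the other one against it. The factor $J$ turns the two vectors into eigenvectors of the restriction of $a$ to their plane. If the diagonal elements of $\hat C^*\hat A\hat C$ are distinct, the smaller eigenvalue takes the position of the smaller one.
\item[\textbf{P2}] The matrices $Z_k$ do not change if $A$ is replaced by $sA+tB$, $s>0$, $t\in\mathbb R$.
\item[\textbf{P3}] Call a step \emph{regular} if each of $\hat A$ and $\hat C^*\hat A\hat C$ has distinct diagonal elements. Near a regular step, $Z$ depends continuously on the pair.
\end{itemize}

\subsection{Pivot strategies and Jacobi annihilators}

A \emph{cyclic strategy} repeats a fixed ordering of the $N=n(n-1)/2$ pairs $(i,j)$, $i<j$. One pass is called a \emph{cycle}. The set $\mathcal C_c^{(n)}$ of \emph{column-wise orderings with permutations} consists of the orderings that take the columns $j=2,\ldots,n$ in turn, and within column $j$ take the pairs $(1,j),\ldots,(j-1,j)$ in any order. The \emph{generalized serial} orderings are obtained from these by reversal, renumbering of the indices, cyclic shifts and transpositions of adjacent disjoint pairs; see~\cite{har+beg-17} and~\cite[Definition~3.5]{har+beg-21}. They include the row-cyclic and the column-cyclic ordering.

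Let $U$ be a complex rotation in the plane $(i,j)$. The \emph{Jacobi annihilator} $\mathcal R$ defined by $U$ maps a Hermitian matrix $X$ to $U^*XU$ with the diagonal and the two pivot elements set to zero. It is linear, it depends only on the off-diagonal part of $X$, and
\begin{equation}\label{ann}
S^2(\mathcal RX)=S^2(X)-2|x_{ij}|^2 .
\end{equation}
We use the following form of~\cite[Theorem~3.6]{har+beg-21}. Since there are finitely many orderings for each $n$, the constants can be chosen independently of the ordering.

\begin{Theorem}[Hari and Begovi\'c Kova\v{c}]\label{tm:HB}
There are an integer $s\geq1$ and a number $\zeta<1$, depending only on $n$, with the following property. If $\mathcal R_0,\ldots,\mathcal R_{sN-1}$ are annihilators for $s$ cycles of a generalized serial strategy, with arbitrary angles from $[-\pi/4,\pi/4]$, then $S(\mathcal R_{sN-1}\cdots\mathcal R_0X)\leq\zeta S(X)$ for every Hermitian $X$.
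\end{Theorem}

\subsection{The Hadamard measure}

For a positive definite matrix $X$ let
\[
\Delta(X)=\log\frac{x_{11}\cdots x_{nn}}{\det X}\geq0 .
\]
This quantity is invariant under diagonal scaling. It was used for Jacobi methods in~\cite{dem+ves-92,har-18,har+beg-21,det+sha-25}, for joint diagonalization in~\cite{pha-01}, and for random pairwise Gram-Schmidt steps in~\cite{sha+det-24}. The facts in the next lemma are known; the bound $\kappa(X)\leq4/\det X$ is from~\cite{gug+ede+joh-95}.

\begin{Lemma}\label{lm:had}
Let $X$ be positive definite of order $n\geq2$.
\begin{itemize}
\item[(i)] If $X$ has unit diagonal, then $\kappa(X)/4\leq e^{\Delta(X)}\leq\kappa(X)^{n-1}$ and $S^2(X)\leq2n\Delta(X)$. If also $S(X)\leq1/2$, then $\Delta(X)\leq S^2(X)$.
\item[(ii)] If $Z$ is a nonsingular plane matrix acting in the plane $(i,j)$ and $X'=Z^*XZ$ has $x_{ij}'=0$, then
\[
\Delta(X')=\Delta(X)+\log\Big(1-\frac{|x_{ij}|^2}{x_{ii}x_{jj}}\Big).
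\]
\end{itemize}
\end{Lemma}

\begin{proof}
(i) The eigenvalues $\lambda_1\geq\cdots\geq\lambda_n$ of $X$ have sum $n$. The numbers $\lambda_1/2$, $\lambda_1/2$, $\lambda_2,\ldots,\lambda_{n-1}$ have mean less than one, so their product $\kappa(X)\det X/4$ is less than one. Since $\lambda_1\geq1$, we have $\det X\geq\lambda_n^{n-1}\geq\kappa(X)^{1-n}$. The other two claims follow from $S^2(X)=\sum_l(\lambda_l-1)^2$, $\Delta(X)=\sum_l(\lambda_l-1-\log\lambda_l)$ and
\[
\frac{(\lambda-1)^2}{2\max\{1,\lambda\}}\leq\lambda-1-\log\lambda\leq\frac{(\lambda-1)^2}{2\min\{1,\lambda\}}.
\]
(ii) We have $\det X'=|\det\hat Z|^2\det X$ and $x_{ii}'x_{jj}'=|\det\hat Z|^2(x_{ii}x_{jj}-|x_{ij}|^2)$.
\end{proof}

In particular, $\Delta(B^{(k)})\leq\Delta(B)$, which proves~\eqref{upper} for every pivot strategy.

\section{Number of cycles for different pivot strategies}\label{sec:cycles}

\subsection{An upper bound for generalized serial strategies}

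Let $\mu>0$ be any upper bound for the moduli of the eigenvalues of the pair $(A,B)$. Set
\[
M^{(k)}=B^{(k)}+\frac1{3\mu}A^{(k)},\qquad \Phi_k=\Delta(B^{(k)})+\Delta(M^{(k)}),
\]
and let $\sigma_k^2=S^2(A^{(k)})/\mu^2+S^2(B^{(k)})$. In the ordering of Hermitian matrices we have
\begin{equation}\label{MB}
\tfrac23B^{(k)}\leq M^{(k)}\leq\tfrac43B^{(k)} .
\end{equation}

\begin{Theorem}\label{tm:rate}
Let the CJ method be applied to $(A,B)$ under a generalized serial strategy, and let $s$ be as in Theorem~\ref{tm:HB}. There are positive constants $c_n$ and $C_n$, depending only on $n$, such that
\begin{equation}\label{descent}
\Phi_{k+sN}\leq\Phi_k-c_n\min\{1,\Phi_k\},\qquad k=0,N,2N,\ldots,
\end{equation}
and, for $0<\eps\leq1/2$, we have $\sigma_k\leq\eps$ whenever $k\geq C_nN\log(\kappa(B)/\eps)$.
\end{Theorem}

\begin{proof}
By \textbf{P2} we may take $\mu=1$. The letter $c$ stands for positive constants that depend only on $n$.

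Let $\tilde M^{(k)}$ be $M^{(k)}$ scaled to unit diagonal. Let $a$, $b$, $\tilde m$ be the elements of $A^{(k)}$, $B^{(k)}$, $\tilde M^{(k)}$ at the same off-diagonal position. By~\eqref{MB}, $|a|\leq4|\tilde m|+3|b|$ and $|\tilde m|\leq\frac32|b|+\frac12|a|$. Hence
\begin{equation}\label{entries}
\tfrac1{26}(|a|^2+|b|^2)\leq|b|^2+|\tilde m|^2\leq4(|a|^2+|b|^2).
\end{equation}
Together with Lemma~\ref{lm:had}(i), this gives
\begin{equation}\label{compare}
\tfrac1{16}\min\{1,\Phi_k\}\leq\sigma_k^2\leq52n\,\Phi_k .
\end{equation}
Let $a_k$, $b_k$ be the pivot elements of $A^{(k)}$, $B^{(k)}$, and let $p_k=(|a_k|^2+|b_k|^2)^{1/2}$. From Lemma~\ref{lm:had}(ii) and~\eqref{entries} we get
\begin{equation}\label{drop}
\Phi_k-\Phi_{k+1}\geq\max\{|b_k|^2,\ p_k^2/26\}.
\end{equation}

It is enough to prove~\eqref{descent} for $k=0$. If $|b_l|>1/2$ for some $l<sN$, then $\Phi_0-\Phi_{sN}\geq1/4$. Otherwise $\|C_l-I\|_2\leq2|b_l|$ for all $l<sN$. Let $X$ stand for $A$ or $B$. Since $\|X^{(l)}\|_2\leq n$, we have
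\[
X^{(l+1)}=J_l^*X^{(l)}J_l+E_l,\qquad\|E_l\|_F\leq cp_l .
\]
The pivot elements of $X^{(l+1)}$ are zero. Thus $S(X^{(l+1)}-\mathcal R_lX^{(l)})\leq cp_l$, where $\mathcal R_l$ is the annihilator defined by $J_l$. Using~\eqref{ann} for the lower bound, and~\eqref{ann} with Theorem~\ref{tm:HB} for the upper bound, we obtain
\[
S(X^{(0)})-c\sum_{l<sN}p_l\leq S(X^{(sN)})\leq\zeta S(X^{(0)})+c\sum_{l<sN}p_l .
\]
Therefore $\sigma_0\leq c\sum_{l<sN}p_l$. By the Cauchy-Schwarz inequality and~\eqref{drop}, $\sigma_0^2\leq c(\Phi_0-\Phi_{sN})$. Now~\eqref{descent} follows from~\eqref{compare}, with some $c_n\leq1/4$.

By~\eqref{MB} and Lemma~\ref{lm:had}(i), $\Phi_0\leq2(n-1)\log\kappa(B)+n\log2$. After $\lceil\Phi_0/c_n\rceil$ groups of $s$ cycles we have $\Phi_k\leq1$, and each further group multiplies $\Phi_k$ by at most $1-c_n$. The last claim follows from~\eqref{compare}, because $\Phi_k$ is nonincreasing.
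\end{proof}

\subsection{A lower bound for all cyclic strategies}

Forsythe and Henrici~\cite{for+hen-60} showed that if rotations by $\pi/2$ are allowed, an element of a $3\times3$ matrix can be moved around so that it never becomes the pivot. The CJ method can reproduce this pattern for a long time.

\begin{Theorem}\label{tm:slow}
Let $n\geq3$ and $T\geq1$ be integers. For every cyclic strategy there is a real pair $(A,B)$ such that $\kappa(B)\leq6\cdot64^T$ and $S(B^{(k)})>1$ for $0\leq k\leq TN$.
\end{Theorem}

\begin{proof}
Let $n=3$. In $\mathbb R^3$ let $a(z,z')=-\langle z,e_3\rangle\langle z',e_3\rangle$. Let $u,w\perp e_3$ be unit vectors with $\langle u,w\rangle=1/2$, and let $u^\perp$, $w^\perp$ be their unit normals in the plane $e_3^\perp$. Consider the basis $u$, $w$, $y$, where
\[
y=\cos\psi\,w^\perp+\sin\psi\,e_3,\qquad 0<\tan\psi\leq1/2 .
\]
Suppose that the pivot vectors are $u$ and $y$. Then $b=\langle u,y\rangle$ satisfies $b^2=\frac34\cos^2\psi\geq\frac35$. Since $a(y,y)<0=a(u,u)$, the factor $C$ keeps $y$ and replaces $u$ by $\tilde u=(u-by)/\beta$. We have
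\[
a(\tilde u,\tilde u)=\frac{b^2}{1-b^2}\,a(y,y)<a(y,y).
\]
The eigenvectors of $a$ in the pivot plane are $u$, with eigenvalue zero, and $y'=(y-bu)/\beta$, with a negative eigenvalue. By \textbf{P1}, and up to signs, $y'$ takes the position of $u$, while $u$ takes the position of $y$. Moreover,
\[
y'=\pm\cos\psi'\,u^\perp+\sin\psi'\,e_3,\qquad\tan\psi'=2\tan\psi .
\]
This is the initial situation with the roles of $u$ and $w$ reversed.

Let $P_0,P_1,P_2$ be the pivot pairs in their cyclic order. Place $y$ at the index $P_0\setminus P_1$, $u$ at $P_0\cap P_1$, and $w$ at the third index. After the first step $y'$ is at $P_0\cap P_1=P_1\setminus P_2$, and its partner in $P_1$ is $w$. So the argument can be repeated. If we start with $\tan\psi=8^{-T}$, it applies to the first $3T$ steps. Throughout these steps $u$ and $w$ stay in the basis and are never the two pivot vectors. If $\psi_k$ is the angle after $k$ steps, then $\tan\psi_k=2^{k-3T}\leq1$ and
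\begin{equation}\label{stall}
S^2(B^{(k)})=\tfrac12+\tfrac32\cos^2\psi_k\geq\tfrac54 .
\end{equation}
Since $\det B=\frac34\sin^2\psi$, Lemma~\ref{lm:had}(i) gives $\kappa(B)\leq\frac{16}3(1+64^T)\leq6\cdot64^T$.

For $n>3$ take the direct sum with the pair $(I_{n-3},I_{n-3})$. All additional steps have $Z_k=I$, and $\det B$ is unchanged.
\end{proof}

Thus, for fixed $n\geq3$ and a generalized serial strategy, the worst-case number of cycles needed to reach $S(B^{(k)})\leq1/2$ is of exact order $\log\kappa(B)$. Letting $T\to\infty$ in~\eqref{stall}, we also see that no fixed number of cycles reduces $S(B)$ by a factor $\gamma<1$ that is independent of the pair.

\section{Growth of the condition number}\label{sec:growth}

This section is devoted to the proof of the main result.

\begin{Theorem}\label{tm:growth}
Let $n\geq228$ and $p_n=1+(n-227)/700$. There is an ordering $\mathcal O\in\mathcal C_c^{(n)}$ with the following property. For every $K>0$ there is a pair $(A,B)$ of real positive definite matrices, where $B$ has unit diagonal and $\kappa(B)\geq K$, such that the CJ method under $\mathcal O$ gives
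\begin{equation}\label{growth}
\kappa(B^{(k)})>\kappa(B)^{p_n}\quad\text{for some }k .
\end{equation}
The eigenvalues of the pair can be taken simple and contained in $(1,2)$. Relation~\eqref{growth} also holds for all pairs sufficiently close to $(A,B)$.
\end{Theorem}

The proof has two parts. First we find a periodic sequence of Gram-Schmidt steps that makes an almost dependent set of vectors much more dependent. Then we choose $A$ so that the CJ method performs these steps. The second part uses the example from Theorem~\ref{tm:slow}.

\subsection{A periodic Gram-Schmidt process}

Let $m\geq57$ be odd and let $x_1,\ldots,x_m$ be unit vectors in a Euclidean space. By $q\gs p$ we denote the step that leaves $x_p$ unchanged and replaces $x_q$ by
\[
\pm(x_q-bx_p)/\beta,\qquad b=\langle x_q,x_p\rangle,\quad\beta=\sqrt{1-b^2}.
\]
The signs do not affect the lines spanned by the vectors. One cycle of the \emph{model process} consists of the following columns:
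\[
\begin{array}{ll}
\text{column }1: & \star\\
\text{column }2: & 2\gs1,\ \ \star\\
\text{column }3: & \star,\ \ 1\gs3,\ \ 3\gs2\\
\text{column }q,\ 4\leq q\leq m:\quad & q\gs2,\ \ q\gs(q-1),\ \ q\gs1,\ \ \star,\\
 & p\gs q\ \text{ for } p=4,\ldots,q-2,\ p\neq q-4,\\
 & q\gs3,\ \ (q-4)\gs q .
\end{array}
\]
The second entry of column $q$ is omitted for $q=4$, and the last entry is omitted for $q<8$. In column $m$ we delete $4\gs m$ and insert $m\gs4$ just before $m\gs1$. In this way column $q$ pairs $q$ with each smaller index exactly once. The symbol $\star$ is only a marker, to be used in Section~\ref{sec:steer}.

A linear combination $\sum_lv_lx_l$ is unchanged by the step $q\gs p$ if its coefficients are updated by
\begin{equation}\label{coef}
v_p\leftarrow v_p+bv_q,\qquad v_q\leftarrow\pm\beta v_q .
\end{equation}
Let $W(X)$ be the matrix of order $m$ that performs these updates for one cycle started at $X=(x_1,\ldots,x_m)$.

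We first run the process in the plane. A vector has \emph{direction} $\theta\in[0^\circ,180^\circ)$ if it equals $(\cos\theta,\sin\theta)$. Let $\Xi=(\xi_1,\ldots,\xi_m)$ have the directions
\[
\theta_2=\theta_{m-1}=\theta_m=45^\circ,\qquad\theta_3=\theta_{m-4}=135^\circ,\qquad\theta_q=90^\circ\ \text{ otherwise}.
\]
We fix the sign in each step of the cycle so that, starting from $\Xi$, every new vector has a direction in $[0^\circ,180^\circ)$. Set
\[
r=16/15,\qquad\rho_m=r^{(m-55)/2}>1 .
\]

\begin{Lemma}\label{lm:plane}
In the cycle started at $\Xi$ every step has $b=0$ or $|b|=1/\sqrt2$, and the result is $\Xi$ rotated by $-45^\circ$. The spectral radius of $W=W(\Xi)$ is larger than $\rho_m$.
\end{Lemma}

\begin{proof}
In the plane, $q\gs p$ makes $x_q$ the normal of $x_p$. After column $3$ the vectors $x_1,x_2,x_3$ have the directions $45^\circ,0^\circ,90^\circ$, and they keep them until the end of the cycle.

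Let $q\geq4$. Since $\theta_q\neq0^\circ$, in column $q$ the vector $x_q$ takes the directions $90^\circ$, $135^\circ$, $0^\circ$ in turn. We claim that at the start of this column the vectors $x_p$, $4\leq p<q$, have the following directions:
\[
\begin{array}{c|cccc}
q-p & 1,\,2 & 3,\,4 & 5 & \geq6\\ \hline
\text{direction of }x_p & 0^\circ & 45^\circ & 90^\circ & 45^\circ
\end{array}
\]
Indeed, if this holds, column $q$ moves $x_{q-2}$ from $0^\circ$ to $45^\circ$, $x_{q-5}$ from $90^\circ$ to $45^\circ$, and $x_{q-4}$ from $45^\circ$ to $90^\circ$, whenever these indices are at least $4$. Its other steps between indices $\geq4$ have $b=0$. The only exception is $m\gs4$, which moves $x_m$ from $90^\circ$ to $135^\circ$; then $m\gs1$ has $b=0$. The claim follows by induction. Taking $q=m+1$ in the table, we see that each final direction is $\theta_p-45^\circ$.

No step $q\gs p$ has $q\leq3<p$. By~\eqref{coef}, $W$ is block triangular, and it is enough to consider its principal submatrix $W'$ with the indices $4,\ldots,m$. Attach the planar vector $v_qx_q$ to the index $q$ and call it the \emph{load} of $q$. By~\eqref{coef}, the step $q\gs p$ transfers the component along $x_p$ of the load of $q$ to the load of $p$.

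Let $v$ be the initial coefficient vector. For $q\geq4$ let $(\alpha_q,0)$ be the load of $q$ at the end of column $q$, and put $\alpha_q=0$ for $q<4$. In the columns $q+2$, $q+4$, $q+5$, as far as they exist, this load changes as follows:
\begin{equation}\label{loads}
\alpha_q(1,0)\ \to\ \alpha_q(\tfrac12,\tfrac12)\ \to\ \alpha_q(0,\tfrac12)\ \to\ \alpha_q(\tfrac14,\tfrac14).
\end{equation}
At the marker in column $q$, the load of $q$ is $\frac12v_q\sin\theta_q\,(-1,1)$. After that it receives what $q-2$, $q-5$ and $q-4$ lose, while the step $q\gs3$ preserves its first coordinate. Hence
\[
\alpha_q=-\tfrac12v_q\sin\theta_q+\tfrac12\alpha_{q-2}+\tfrac12\alpha_{q-4}-\tfrac14\alpha_{q-5},\qquad4\leq q\leq m .
\]
By~\eqref{loads}, there are constants $\gamma_q>0$, with $\gamma_m=1$, such that
\[
(Wv)_4=\gamma_4\alpha_4+\tfrac12v_m,\qquad(Wv)_q=\gamma_q\alpha_q,\quad5\leq q\leq m .
\]
The term $v_m/2$ comes from the step $m\gs4$, before which the load of $m$ is $(0,v_m/\sqrt2)$.

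Put $\tilde v_q=(-1)^qv_q$ and $\omega_q=(-1)^{q+1}\alpha_q$. Then
\[
\omega_q=\tfrac12\tilde v_q\sin\theta_q+\tfrac12\omega_{q-2}+\tfrac12\omega_{q-4}+\tfrac14\omega_{q-5}.
\]
Let $\Sigma=\diag((-1)^q)$. Since $m$ is odd and $\sin\theta_q>0$, the matrix $P=-\Sigma W'\Sigma$ is nonnegative, and $P_{4m}=1/2$. The element $P_{m4}$ is the value of $\omega_m$ for $\tilde v=e_4$. In that case
\[
(\omega_4,\ldots,\omega_{12})=\big(\tfrac12,\,0,\,\tfrac14,\,0,\,\tfrac38,\,\tfrac18,\,\tfrac5{16},\,\tfrac18,\,\tfrac{11}{32}\big).
\]
As $\frac12r^{-2}+\frac12r^{-4}+\frac14r^{-5}>1$, induction gives $\omega_q\geq r^{q-12}/8$ for $q\geq8$. The spectral radius of the nonnegative matrix $P$ is therefore at least
\[
\sqrt{P_{4m}P_{m4}}\geq\tfrac14r^{(m-12)/2}>\rho_m,
\]
where we used $r^{43}>16$.
\end{proof}

So some coefficient vector grows in each cycle by a factor exponential in $m$. The distance from the planar orbit, on the other hand, grows only by an absolute constant. This gives the next lemma.

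\begin{Lemma}\label{lm:model}
There are $\delta\in(0,1)$ and $c>0$, depending only on $m$, with the following property. Let $T\geq1$ and $\tau=\delta\cdot200^{-T}$. There are real unit vectors $x_1,\ldots,x_m$ whose Gram matrices $G_0$ and $G_T$, before and after $T$ cycles of the model process, satisfy
\[
\lambda_{\min}(G_0)=\tau^2,\qquad\lambda_{\min}(G_T)\leq c\,\tau^2\rho_m^{-2T}.
\]
\end{Lemma}

\begin{proof}
We work in $\mathbb R^2\oplus\mathbb R^m$. Let $F$ be one cycle of the model process followed by the rotation of $\mathbb R^2$ by $45^\circ$. By Lemma~\ref{lm:plane}, $F$ is smooth near $\Xi$ and $F(\Xi)=\Xi$. The rotation affects neither the Gram matrices nor the matrices $W(X)$. Write a unit vector near $\xi_q$ as
\[
x_q=\Big(\sqrt{1-\|g_q\|^2}\,\big(\cos(\theta_q+\vartheta_q),\,\sin(\theta_q+\vartheta_q)\big),\ g_q\Big),\qquad g_q\in\mathbb R^m,
\]
and let $|X|=\max_q\max\{|\vartheta_q|,\|g_q\|\}$.

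Consider the derivative of $F$ at $\Xi$. A step $q\gs p$ makes $x_q$ orthogonal to $x_p$, so its linearization sets $\vartheta_q\leftarrow\vartheta_p$ and $g_q\leftarrow\pm(g_q-bg_p)/\beta$. Thus $\max_q|\vartheta_q|$ does not increase. A step with $b=0$ preserves $\|g_q\|$, and any other step replaces it by at most $\sqrt2\|g_q\|+\|g_p\|$. If initially all $\|g_q\|\leq1$, we obtain the following bounds.
\begin{itemize}
\item After column $3$ we have $\|g_1\|,\|g_2\|\leq2.42$ and $\|g_3\|\leq3.84$.
\item In column $q$, $4\leq q<m$, the three successive bounds for $\|g_q\|$ are $3.84$, $7.86$, $15$.
\item The three later changes~\eqref{loads}, when made in columns other than $m$, raise this bound to $30$, $58$, $90$.
\item In column $m$ the bounds for $\|g_m\|$ are $3.84$, $96$, $140$. The bounds for $\|g_{m-2}\|$, $\|g_{m-5}\|$, $\|g_{m-4}\|$ become $118$, $179$, $183$.
\end{itemize}
Hence the derivative has norm at most $183$. For sufficiently small $\delta$, the inequality $|X|\leq\delta$ implies $|F(X)|\leq200|X|$.

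Let $X_0$ be given by $\vartheta_q=0$, $g_q=\tau e_q$, and let $X_{t+1}=F(X_t)$. Then $|X_t|\leq\delta$ for $t\leq T$. Regarding $\Xi$ as a $2\times m$ matrix, we have $G_0=(1-\tau^2)\Xi^*\Xi+\tau^2I$, so $\lambda_{\min}(G_0)=\tau^2$.

Let $\rho>\rho_m$ be the spectral radius of $W$, and let $v\in\mathbb C^m$ be a unit eigenvector for an eigenvalue of modulus $\rho$. By Lemma~\ref{lm:plane}, $\|\Xi v\|=\|\Xi Wv\|=\rho\|\Xi v\|$. Thus $\Xi v=0$ and $\|X_0v\|=\tau$. For $v^{(T)}=W(X_{T-1})\cdots W(X_0)v$ we then have
\begin{equation}\label{residual}
\|X_Tv^{(T)}\|=\tau .
\end{equation}

Split $\mathbb C^m=E_1\oplus E_2$ into the spectral subspaces of $W$ for the eigenvalues of modulus $\rho$ and for the remaining ones. There are norms on $E_1$, $E_2$ and numbers $\rho'>\max\{\rho'',\rho_m\}$ such that $\|Wz\|\geq\rho'\|z\|$ on $E_1$ and $\|Wz\|\leq\rho''\|z\|$ on $E_2$. Every matrix close enough to $W$ maps the cone $\{z_1+z_2:\|z_2\|\leq\|z_1\|\}$ into itself, and on this cone it multiplies $\|z_1\|$ by at least $\rho_m$. Take $\delta$ so small that this applies to $W(X)$ for all $|X|\leq\delta$. Since $v\in E_1$, we get $\|v^{(T)}\|^2\geq\rho_m^{2T}/c$, with $c$ independent of $T$. In view of~\eqref{residual}, this proves the bound for $\lambda_{\min}(G_T)$.
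\end{proof}

\subsection{Steering the CJ method}\label{sec:steer}

We shall use forms $a(z,z')=[hz,hz']$. Here $h$ is a linear map into a real coordinate space, and $[\cdot,\cdot]$ is a diagonal form on that space with coefficients $\pm1$. If $\|hz\|$ is much larger for one pivot vector than for the other, the CJ step is almost a Gram-Schmidt step.

\begin{Lemma}\label{lm:graded}
Let $z_1$, $z_2$ be the pivot vectors, in either order, and let $h_l=hz_l$, $b=\langle z_1,z_2\rangle$, $\beta=\sqrt{1-b^2}$. Suppose that these data depend on a parameter, and that
\[
\eta=\frac{\|h_1\|}{\|h_2\|}\to0,\qquad b\to b_0\in(-1,1),\qquad\frac{[h_2,h_2]}{\|h_2\|^2}\to\chi\in\{1,-1\}.
\]
If $\chi=-1$, suppose also that $b_0^2\neq1/2$. Then the CJ step is eventually regular. Up to signs, it produces vectors $z_1'$, $z_2'$ such that
\begin{align*}
z_1'&=z_1+O(\eta), & hz_1'&=h_1-\frac{[h_1,h_2]}{[h_2,h_2]}\,h_2+O(\eta\|h_1\|),\\
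z_2'&=(z_2-bz_1)/\beta+O(\eta), & hz_2'&=h_2/\beta+O(\eta\|h_2\|).
\end{align*}
The vector $z_l'$ takes the position of $z_l$, unless $\chi=-1$ and $b_0^2>1/2$. In that case the positions are exchanged.
\end{Lemma}

\begin{proof}
We may assume $\|h_2\|=1$. Let $z=(z_2-bz_1)/\beta$, so that $hz=h_2/\beta+O(\eta)$. The vectors $z_1$, $z$ are orthonormal, and
\[
a(z_1,z_1)=O(\eta^2),\qquad a(z_1,z)=O(\eta),\qquad a(z,z)=\chi/\beta^2+o(1).
\]
Hence the eigenvalues of $a$ in the pivot plane are distinct. The unit eigenvectors are
\[
z_1'=\frac{z_1-tz}{\sqrt{1+t^2}},\quad z_2'=\frac{z+tz_1}{\sqrt{1+t^2}},\qquad t=\frac{[h_1,hz]}{[hz,hz]}\big(1+O(\eta^2)\big)=O(\eta).
\]
This gives the four formulas.

If $\chi=1$, the factor $C$ produces $z_1$ and $z$, and by \textbf{P1} the positions are kept. If $\chi=-1$, it keeps $z_2$ and replaces $z_1$ by $(z_1-bz_2)/\beta$. The values of $a$ on these two vectors tend to $-1$ and $-b_0^2/(1-b_0^2)$, respectively. The smaller eigenvalue belongs to $z_2'$. By \textbf{P1}, $z_2'$ takes the position of $z_1$ exactly when $b_0^2>1/2$. In both cases all compared diagonal elements have distinct limits, so the step is regular.
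\end{proof}

To follow the model process we need $\|hx_q\|\gg\|hx_p\|$ at every step $q\gs p$. Fixed magnitudes cannot achieve this, as the steps $2\gs1$, $1\gs3$, $3\gs2$ show. Therefore we shrink $hx_q$ at the marker of column $q$, by projecting it against two almost orthogonal vectors. A CJ step on those two vectors would make them exactly orthogonal, but the exchanges from Theorem~\ref{tm:slow} prevent that step from taking place.

Let $n=4m$. We group the first $3m$ indices into $m$ consecutive triples, and assign the index $3m+q$ to $x_q$. Define $\mathcal O\in\mathcal C_c^{(4m)}$ as follows. On the first $3m$ indices it is the column-cyclic ordering. Column $3m+q$ follows column $q$ of the model process, with $\star$ replaced by
\[
(1,3m+q),\ (2,3m+q),\ \ldots,\ (3m,3m+q).
\]

\begin{Lemma}\label{lm:steer}
Let $x_1,\ldots,x_m$ be linearly independent real unit vectors, and let $G_0$, $G_T$ be their Gram matrices before and after $T$ cycles of the model process. Let $\Gamma$ be the Gram matrix of the vectors $(u,y,w)$ from the proof of Theorem~\ref{tm:slow}, with $\tan\psi=8^{-T}$. Let
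\[
B=\diag(\Gamma,\ldots,\Gamma,G_0)
\]
be of order $4m$. Then there are real symmetric matrices $A_\eps$ such that, for small $\eps>0$, the first $TN$ steps of the CJ method on $(A_\eps,B)$ under $\mathcal O$ are regular. Up to the signs of the basis vectors, the trailing $m\times m$ block of $B^{(TN)}$ tends to $G_T$ as $\eps\to0$.
\end{Lemma}

\begin{proof}
Denote the basis vectors of the $l$th triple by $u_l$, $y_l$, $w_l$ and call them \emph{auxiliary}. Let $e_l^1,e_l^2,e_l^3$, $1\leq l\leq m$, be the standard basis of $\mathbb R^{3m}$. Let $[\cdot,\cdot]$ have the coefficient $-1$ at each $e_l^3$ and $1$ elsewhere. Put
\[
f_l=\eps^me_l^1+\sqrt{1-\eps^{2m}}\,e_l^2,\qquad E=\eps^{-(m+1)},
\]
and let $f_l^\perp$ be a unit normal of $f_l$ in the span of $e_l^1,e_l^2$. Define $h$, and with it $A_\eps$, by
\[
hu_l=E^{2l-1}f_l,\qquad hw_l=E^{2l-1}e_l^1,\qquad hy_l=E^{2l}e_l^3,\qquad hx_q=\eps^{d_q}e_q^2,
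\]
where
\[
d_1=m+1,\qquad d_2=m+3,\qquad d_3=m+2,\qquad d_q=q\ \text{ for }4\leq q\leq m .
\]
In the \emph{limit process} each triple evolves as in the proof of Theorem~\ref{tm:slow}, the vectors $x_q$ follow the model process, and all other steps change nothing. A vector keeps its name when it is updated or exchanged.

We prove three statements by induction over the first $T$ cycles, treating the $3m$ steps of one marker as a unit. Vectors are taken up to sign. The implied constants do not depend on $\eps$, and $\gamma$ denotes scalars that are bounded away from zero and infinity.
\begin{itemize}
\item[(a)] Each basis vector has the same position as in the limit process, and tends to its value in that process.
\item[(b)] If $z$ is auxiliary and $h_z$ is the initial value of $hz$, then $hz=\gamma\,(h_z+O(\|h_z\|/E))$.
\item[(c)] If $x_q$ has passed its marker $t$ times, then $hx_q=\gamma\,\eps^{d_q+tm}(\varphi_{q,t}+O(\eps))$, where $\varphi_{q,t}=e_q^2$ for even $t$ and $\varphi_{q,t}=f_q^\perp$ for odd $t$.
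\end{itemize}
They hold initially. There are three cases to consider.

\emph{A step on two auxiliary vectors.} By (a), these are not $u_l$ and $w_l$ for the same $l$. By (b), Lemma~\ref{lm:graded} applies with $\eta=O(1/E)$, and $[h_1,h_2]=O(\|h_1\|\|h_2\|/E)$. So (b) is preserved. If the vectors belong to different triples, then $b_0=0$, and neither their limits nor their positions change. Otherwise $z_2=y_l$, $\chi=-1$ and $3/5\leq b_0^2\leq3/4$. Then the lemma gives the step from Theorem~\ref{tm:slow}, including the exchange. So (a) is preserved.

\emph{The marker of column $q$.} In each of these steps $z_1=x_q$, $z_2$ is auxiliary, $b_0=0$ and $\eta=O(1/E)$. Thus (a) and (b) are preserved. By Lemma~\ref{lm:graded} and (b), the step projects $hx_q$ onto the Euclidean orthogonal complement of $h_{z_2}$, with an error $O(\|hx_q\|/E)$. The whole marker therefore replaces $hx_q$ by
\[
\Pi\,hx_q+O(\eps^{m+1}\|hx_q\|),
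\]
where $\Pi$ is the product of these $3m$ projections.

In the first, third, \ldots\ cycle, each triple is at this time in the order $(w_l,y_l,u_l)$. Then $\Pi$ annihilates $e_l^1$ and $e_l^3$, and maps $e_l^2$ to $\pm\eps^mf_l^\perp$. In the other cycles the order is $(u_l,y_l,w_l)$. Then $\Pi$ annihilates $f_l$ and $e_l^3$, and maps $f_l^\perp$ to $\pm\eps^me_l^2$. In both cases $\|\Pi\|_2=\eps^m$ and $\Pi\varphi_{q,t}=\pm\eps^m\varphi_{q,t+1}$. This proves (c) with $t+1$ in place of $t$.

\emph{A step that appears as $q\gs p$ in the model process.} We claim that the exponent of $\eps$ in (c) is smaller for $x_q$ than for $x_p$. If the step precedes the marker of its column, that column is $q$, and $x_p$ has passed its marker once more than $x_q$. The claim then follows from $|d_p-d_q|<m$. After the marker the two counts are equal. The step is then $1\gs3$, or $3\gs2$, or $q\gs3$ with $q\geq4$, or $q\gs p$ with $4\leq q<p$. In each of these cases $d_q<d_p$.

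Hence Lemma~\ref{lm:graded} applies with $z_1=x_p$, $z_2=x_q$, $\chi=1$ and $\eta=O(\eps)$. We have $|b_0|<1$ because the model process preserves linear independence. This proves (a). By (c), $[h_1,h_2]=O(\eps\|h_1\|\|h_2\|)$, so (c) is preserved too.

All steps are regular by Lemma~\ref{lm:graded}, and statement (a) at the end of cycle $T$ gives the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:growth}]
Let $m$ be the largest odd integer with $4m\leq n$. Then $m\geq57$ and $m-55\geq(n-227)/4$, so
\begin{equation}\label{exponent}
\frac{\log\rho_m}{\log200}\geq\frac{\log(16/15)}{8\log200}\,(n-227)>\frac{n-227}{700}=p_n-1 .
\end{equation}
Extend the ordering $\mathcal O$ by the columns $4m+1,\ldots,n$. The resulting ordering depends only on $n$.

For $T\geq1$ take the vectors from Lemma~\ref{lm:model} and the pair $(A_\eps,B)$ from Lemma~\ref{lm:steer}. Choose $\eps$ so small that all steps are regular and the smallest eigenvalue of the trailing block after $T$ cycles is at most $2\lambda_{\min}(G_T)$. If $n>4m$, append an identity block to $B$ and a diagonal block to $A_\eps$. Let the elements of the latter be distinct, and different from all diagonal elements that occur in the first $T$ cycles. The additional steps are then regular and have $Z_k=I$.

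By Theorem~\ref{tm:slow}, $\lambda_{\min}(\Gamma)\geq64^{-T}/6\geq\tau^2$. Thus $\lambda_{\min}(B)=\tau^2$. The largest eigenvalue of every $B^{(k)}$ lies in $[1,n]$. Using the interlacing theorem we obtain
\[
\tau^{-2}\leq\kappa(B)\leq n\tau^{-2},\qquad\kappa(B^{(TN)})\geq\frac{\rho_m^{2T}}{2c\,\tau^2}.
\]
Since $\tau=\delta\cdot200^{-T}$,
\[
\frac{\kappa(B^{(TN)})}{\kappa(B)^{p_n}}\geq\frac{\delta^{2(p_n-1)}}{2c\,n^{p_n}}\Big(\frac{\rho_m}{200^{\,p_n-1}}\Big)^{2T}.
\]
By~\eqref{exponent}, the right-hand side tends to infinity with $T$. So for large $T$ we have both~\eqref{growth} and $\kappa(B)\geq K$.

By \textbf{P2} we may replace $A_\eps$ by $A=\frac32B+sA_\eps$ with a small $s>0$. The eigenvalues of the pair then lie in $(1,2)$, and $A$ is positive definite. By \textbf{P3}, relation~\eqref{growth} holds in a neighborhood of $(A,B)$. In particular, we can make the eigenvalues simple by a small change of $A$.
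\end{proof}

For the pairs in Theorem~\ref{tm:growth} we have $B^{(k)}\leq A^{(k)}\leq2B^{(k)}$. Hence the condition number of $A^{(k)}$, scaled to unit diagonal, is within a factor $4$ of $\kappa(B^{(k)})$ and grows in the same way.

The growth limits what an error analysis based on single steps can give. For the iterate in~\eqref{growth} we have $\lambda=\lambda_{\min}(B^{(k)})<n\kappa(B)^{-p_n}$. Multiplying the off-diagonal elements of $B^{(k)}$ by $1/(1-\lambda)$ makes it singular. Thus relative perturbations of order $\kappa(B)^{-p_n}$ in one iterate can destroy definiteness, although the data tolerate relative perturbations of order $\kappa(B)^{-1}$. This is a statement about the exact iterates. We do not claim that a floating-point computation follows them, and Theorem~\ref{tm:growth} makes no assertion about the Hari-Zimmermann method or about the standard Jacobi method, where $B=I$.

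\end{document}
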